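\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\e}{\mathbf e}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\wt}{\operatorname{wt}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newenvironment{cpf}{\begin{trivlist}\item[]{\em Proof of Claim.}}{\hfill$\diamond$\end{trivlist}}
\numberwithin{equation}{section}

\begin{document}

\title{Extreme functions which are arbitrary almost everywhere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the infinite group model of Gomory and Johnson, with any number of rows and any right-hand side. Over the years, extreme functions with more and more irregular behavior have been found. We show that extremality forces no local regularity at all. Every symmetric function with values in a compact subinterval of $(3/8,5/8)$ coincides with a facet outside a fixed set of Hausdorff dimension zero, and so does every proper convex combination of it with a continuous minimal function. The constants are best possible. Moreover, every bounded function on a cube is, after rescaling, exactly a piece of an extreme function, and every compact convex subset of $\R^\R$ is affinely homeomorphic to a face of the set of minimal functions. Finally, we give an explicit Borel minimal function whose extremality is independent of ZF with dependent choice.
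\end{abstract}

\section{Introduction}

Let $n\ge1$ and $b\in\R^n\setminus\Z^n$. The infinite group model of Gomory and Johnson~\cite{GJ} is the set $I_b$ of finitely supported functions $y:\R^n\to\Z_+$ with
$$\sum_{x\in\R^n}y(x)x\in b+\Z^n.$$
A function $\pi:\R^n\to\R_+$ is \emph{valid} if $\sum_x\pi(x)y(x)\ge1$ for all $y\in I_b$. Valid functions generate cutting planes from $n$ rows of a simplex tableau. See~\cite{survey} for a survey and~\cite{structure} for a justification of the nonnegativity assumption.

A valid function is \emph{minimal} if no other valid function lies below it. By Zorn's lemma there is a minimal function below every valid function. A valid function $\pi$ is \emph{extreme} if it is not the midpoint of two distinct valid functions. It is a \emph{facet} if no other valid function gives equality at all those $y\in I_b$ at which $\pi$ gives equality. Facets are extreme, and extreme functions are minimal.

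Let $G:=\R^n/\Z^n$. We identify functions on $G$ with periodic functions on $\R^n$. We call $\pi:G\to\R$ \emph{symmetric} if $\pi(x)+\pi(b-x)=1$ for all $x$. By a \emph{triple} we mean $(x_1,x_2,x_3)\in G^3$ with $x_1+x_2+x_3=b$. It is \emph{tight} for $\pi$ if $\pi(x_1)+\pi(x_2)+\pi(x_3)=1$. Part (a) below is due to Gomory and Johnson (see~\cite[Theorem 2.6]{survey}), and part (b) is the Facet Theorem (see~\cite{BHKM} and~\cite[Theorem 4.4]{KZ}). We state both in terms of triples.

\begin{theorem}\label{th:known}
{\rm(a)} A nonnegative function $\pi$ is minimal if and only if it is periodic and symmetric, $\pi(0)=0$, and $\pi(x_1)+\pi(x_2)+\pi(x_3)\ge1$ for every triple. Given symmetry, the last condition is equivalent to subadditivity.

{\rm(b)} A minimal function $\pi$ is a facet if and only if it is the only minimal function for which all tight triples of $\pi$ are tight.
\end{theorem}

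Thus the minimal functions form a convex set $\M\subseteq[0,1]^G$, compact in the product topology. Its extreme points are the extreme functions.

\paragraph{How irregular can an extreme function be?}

Gomory and Johnson~\cite{tspace} expected continuous facets to be piecewise linear. This was disproved by Basu, Conforti, Cornu\'ejols and Zambelli~\cite{BCCZ}. Basu, Conforti, Di Summa and Paat~\cite{slopes} then found an extreme function with infinitely many slopes, and K\"oppe and Zhou~\cite{KZ} found one that is discontinuous throughout two intervals. Basu, Conforti and Di Summa~\cite{BCD}, whose paper is our starting point, used a Hamel basis to build a (nonmeasurable) extreme function for $n=1$, $b=1/2$ with graph dense in $\R\times[0,1]$. In the opposite direction, Di Summa~\cite{DS} proved that for $n=1$ a continuous, piecewise $C^2$ extreme function is piecewise linear.

For rational $b$, every continuous minimal function is a uniform limit of extreme functions. This was shown by Basu, Hildebrand and Molinaro~\cite{BHM} for $n=1$ and by Lebair and Basu~\cite{LB} for all $n$. Their approximants are piecewise linear, and the examples above are also assembled from solutions of Cauchy's equation. One might therefore still hope that extreme functions have some local structure. We prove that they have none.

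\begin{theorem}\label{th:main}
For every $n$ and $b$ there is a meager Borel set $N\subseteq G$ of Hausdorff dimension zero with the following property. Let $\psi$ be a continuous minimal function, let $0<\epsilon\le1$, and let $f:G\to\R$ be any symmetric function with $\sup|f-\frac12|<\frac18$. Then there is a facet $\pi$ such that
$$\pi=(1-\epsilon)\psi+\epsilon f\quad\mbox{on }G\setminus N$$
and $|\pi-\psi|\le\epsilon$ on $G$. If $f$ is Borel, so is $\pi$.
\end{theorem}

The function $f$ may be analytic, nowhere differentiable or nonmeasurable, and all of this behavior occurs arbitrarily close to every continuous minimal function. The constant $1/8$ cannot be increased (Proposition~\ref{prop:sharp}). Locally, no exceptional set is needed.

\begin{theorem}\label{th:piece}
For every bounded $h:[0,1]^n\to\R$ there are an extreme function $\pi$, a point $c\in\R^n$ and numbers $\alpha\in\R$, $\beta,\delta>0$ such that
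$$\pi(c+\delta x)=\alpha+\beta h(x)\quad\mbox{for all }x\in[0,1]^n.$$
\end{theorem}

The construction also determines which convex sets are closed faces of $\M$. Each such face embeds in $\R^\R$, and this is the only restriction.

\begin{theorem}\label{th:face}
Every nonempty compact convex subset of $\R^\R$ is affinely homeomorphic to a closed face of $\M$. Given $\psi,\epsilon,f$ as in Theorem~\ref{th:main}, the face can be chosen so that all its members equal $(1-\epsilon)\psi+\epsilon f$ outside $N$.
\end{theorem}

Unlike~\cite{BCD}, the construction needs no Hamel basis. Nevertheless the axiom of choice cannot be removed from the theory by restricting attention to Borel functions. We write DC for the axiom of dependent choice.

\begin{theorem}\label{th:choice}
There is an explicitly defined function, provably Borel and minimal in {\rm ZF+DC}, whose extremality is independent of {\rm ZF+DC} (provided {\rm ZF} is consistent).
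\end{theorem}

The idea is to write almost every $z$ with $f(z)\ge1/2$ as a sum of two points of $N$, and to lower the function at these two points until subadditivity becomes tight. The summands of different points are so independent that all other sums of two lowered points fall into $N$, where we are free to repair the function.

Several ingredients are borrowed. Lemma~\ref{lem:split} combines Erd\H os's decomposition of a real number into two Liouville numbers~\cite{Erdos} with the construction of perfect independent sets~\cite{Myc}. Creating slack by mixing with a function close to $1/2$ comes from~\cite{BHM}. We verify most inequalities by showing that their left-hand side is a positive integer, as in~\cite{BCD}. Lemma~\ref{lem:rigid} is a variant of the Interval Lemma~\cite{tspace}. Theorem~\ref{th:face} and Lemma~\ref{lem:system} are in the spirit of Shultz's theorem on state spaces of orthomodular lattices~\cite{Shultz}.

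\section{Liouville decompositions, the exceptional set and a normal form for compact convex sets}

Let $\|x\|$ be the distance from $x\in G$ to $0$ in the maximum norm. We use the countable groups
$$T:=\Q^n/\Z^n,\qquad \Gamma:=\{x\in G: kx\in\Z b\mbox{ for some integer }k\ge1\}.$$
Let $\Xi:=G\times\{0,1\}^\N$, and write $z(\xi)$ for the first component of $\xi\in\Xi$. A vector in $\Z^4$ is \emph{constant} if its four coordinates are equal.

\begin{lemma}\label{lem:split}
There are a Borel map $g=(g_1,\dots,g_4):\Xi\to G^4$ with $\sum_ig_i(\xi)=z(\xi)$, and a $\sigma$-compact set $L\subseteq G$ of Hausdorff dimension zero, such that
$$s:=\sum_{j=1}^r\kappa^j\cdot g(\xi_j)\in L\setminus\Gamma$$
whenever $r\ge1$, the $\xi_j$ are distinct and the $\kappa^j\in\Z^4$ are nonconstant.
\end{lemma}

\begin{proof}
Put $M_1:=2$, $M_{\nu+1}:=M_\nu^{\nu+2}$ and $\delta_\nu:=M_\nu/M_{\nu+1}$. For any sequence $\theta_\nu\in[0,1)^n$, the point $x:=\sum_\nu\lfloor\theta_\nu/\delta_\nu\rfloor/M_{\nu+1}$ satisfies
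\begin{equation}\label{eq:digits}
\|M_\nu x-\theta_\nu\|\le\delta_\nu\quad\mbox{for all }\nu.
\end{equation}

Encode the elements of $\Xi$ injectively as binary sequences by interleaving digits. Let $\mathbf h:=(\frac12,\dots,\frac12)\in G$. A \emph{rule of order $m$} assigns to each binary word of length $m$ a nonconstant $\kappa\in\Z^4$ with $|\kappa|_\infty\le m$, an integer $l$ with $|l|\le m$, and a point $\theta\in\{0,\mathbf h\}$. It acts on $\xi$ through the first $m$ digits of its code. There are finitely many rules of each order. List them all as $R_1,R_2,\dots$ by increasing order.

Fix $\xi$. If $R_\nu$ assigns $(\kappa,l,\theta)$ to $\xi$, solve
$$\sum_{i=1}^3(\kappa_i-\kappa_4)\theta_{\nu,i}=\theta-M_\nu\big(\kappa_4z(\xi)-lb\big)$$
in $G$. To be explicit, take the first $i$ with $\kappa_i\ne\kappa_4$, divide the representative in $[0,1)^n$ of the right-hand side by $\kappa_i-\kappa_4$, and set the other two unknowns to $0$. For $i\le3$ let $g_i(\xi)$ be the point given by~\eqref{eq:digits} for the sequence $(\theta_{\nu,i})_\nu$, and let $g_4:=z-g_1-g_2-g_3$. Then $g$ is Borel, and
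$$\|M_\nu(\kappa\cdot g(\xi)-lb)-\theta\|\le6|\kappa|_\infty\delta_\nu\quad\mbox{if $R_\nu$ assigns $(\kappa,l,\theta)$ to $\xi$.}$$

For every large $m$, some rule $R_\nu$ of order $m$ assigns $(\kappa^j,0,0)$ to $\xi_j$ for all $j$. For these rules $\|M_\nu s\|=O(\delta_\nu)$. Hence $s$ belongs to
$$L:=\{x:\mbox{for all large $m$, some $R_\nu$ of order $m$ has }\|M_\nu x\|\le M_\nu^{-\nu}\}.$$
This set is $\sigma$-compact. It has dimension zero because $\{x:\|M_\nu x\|\le M_\nu^{-\nu}\}$ is covered by $M_\nu^n$ cubes of side $2M_\nu^{-\nu-1}$, and $\sum_\nu M_\nu^{n-(\nu+1)d}<\infty$ for every $d>0$.

Suppose $ks=lb$ with $k\ge1$. Use rules that assign $(k\kappa^1,l,\mathbf h)$ to $\xi_1$ and $(k\kappa^j,0,0)$ to the other $\xi_j$. They give $\|\mathbf h\|=O(\delta_\nu)$ for infinitely many $\nu$, a contradiction. So $s\notin\Gamma$.
\end{proof}

Let $\xi_*:=(0,(0,0,\dots))\in\Xi$ and $\tau:=g_1(\xi_*)$. By the lemma, $\tau$ has infinite order. We define $N$ as the set of all points
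\begin{equation}\label{eq:N}
\gamma+\sum_{\xi\ne\xi_*}\kappa_\xi\cdot g(\xi),
\end{equation}
where $\gamma\in\Gamma$, at most ten of the vectors $\kappa_\xi\in\Z^4$ are nonzero, and each $\kappa_\xi$ has a zero coordinate. Clearly $\Gamma\subseteq N=b-N$.

We will use the Lusin--Novikov theorem in the following form: a countable-to-one Borel map between standard Borel spaces has Borel image~\cite[Section 18.C]{Kechris}.

\begin{lemma}\label{lem:N}
The set $N$ is Borel, meager and of Hausdorff dimension zero. Every coset $x+\Z\tau$ contains at most $4^{10}$ points of $N$.
\end{lemma}

\begin{proof}
We have $N\subseteq\Gamma\cup(L+\Gamma)$, which is a countable union of compact sets of dimension zero.

The bound follows from the usual probabilistic argument for set-pair inequalities. Take finitely many representations~\eqref{eq:N} of points $x+j\tau$. For each $\xi$ occurring in them, select one of the four coordinates uniformly and independently. Say that a representation survives if all its vectors vanish in the selected coordinates. This has probability at least $4^{-10}$. The difference of two survivors contains no nonzero constant vector, so by Lemma~\ref{lem:split} they have the same $j$ and the same vectors, and hence coincide. Thus there are at most $4^{10}$ representations. In particular, $N$ is Borel by the Lusin--Novikov theorem.
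\end{proof}

By a \emph{system} we mean a pair $(J,E)$, with $\{0,1\}\subseteq J\subseteq\R$ and $E\subseteq J^4$, whose solution set
$$K:=\{t\in\R_+^J:\ t_0=0,\ t_1=1,\ t_i+t_j=t_k+t_l\mbox{ for all }(i,j,k,l)\in E\}$$
is nonempty and contained in $[0,1]^J$.

\begin{lemma}\label{lem:system}
Every nonempty compact convex set $C\subseteq\R^\R$ is affinely homeomorphic to the solution set of a system.
\end{lemma}

\begin{proof}
We may assume $C\subseteq[0,1]^\R$. By strict separation, $C$ is cut out of the cube by finitely supported inequalities with integer data. Each can be written as $\lambda_1+\dots+\lambda_p\ge q$, where $0<q\le p$ and every $\lambda_i$ is a coordinate or one minus a coordinate. Take $2^{m-1}\ge p$, and append $2^{m-1}-q$ ones and enough zeros to have $2^m$ terms. The inequality now says that the average of the terms is at least $1/2$.

Add new variables $t_0=0$ and $t_1=1$. Add the complement $u'$ of each coordinate $u$ through $u+u'=t_0+t_1$. Build each average $v$ by repeatedly adding midpoints, using equations $w+w=w'+w''$. Enforce $v\ge1/2$ by $v+v=s+t_1$ with a new variable $s\ge0$. All new variables are continuous affine functions of the old ones with values in $[0,1]$, and there are at most continuum many of them.
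\end{proof}

\section{The construction}

Fix $\psi,\epsilon,f$ as in Theorem~\ref{th:main} and a system $(J,E)$ with solution set $K$. We construct functions $\pi_t$, $t\in K$, that form a face of $\M$. Since $N=b-N$ is Borel, we may assume $f=1/2$ on $N$. Put $\sigma:=(1-\epsilon)\psi+\epsilon f$, and choose $0<\eta\le0.01$ with $|f-\frac12|\le\frac18-\eta$.

\paragraph{Weighted points.}
A point $p=(x,w)$ of the group $G\times\R$ has \emph{position} $\pos p:=x$, \emph{weight} $\wt p:=w$ and \emph{level}
$$\ell(p):=\big(w-(1-\epsilon)\psi(x)\big)/\epsilon.$$
Let $B:=(b,1)$. Since $\psi$ is minimal,
$$\ell(p+q)\ge\ell(p)+\ell(q),\qquad\ell(B-p)=1-\ell(p).$$
A point with level in $(0,1)$ has weight in $(0,1)$. If the positions of some points add up to $b$ and their levels add up to at least $1$, then their weights add up to at least $1$. For two points the converse holds too.

Let $U:=\{p:0.3<\ell(p)<0.4\}$, an open set. If $0.2<\ell(p)<0.4$ and $p^*:=(0,\epsilon(1-\ell(p))/2)$, then
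\begin{equation}\label{eq:complete}
p^*\in U,\qquad B-p-p^*\in U,\qquad \ell(B-2p^*)=\ell(p).
\end{equation}

\begin{lemma}\label{lem:rigid}
Let $H$ be a dense subgroup of $G\times\R$ containing $B$. Let $F:H\cap U\to\R$ be bounded, with $F(p)+F(q)+F(r)=0$ whenever $p+q+r=B$. Then $F(p)=\lambda(3\wt p-1)$ for some $\lambda\in\R$.
\end{lemma}

\begin{proof}
Let $p_0\in U$. By~\eqref{eq:complete} and density, there are a small $\rho>0$ and $p,q,r\in H$ with sum $B$ such that $|p-p_0|<\rho$ and the closed $2\rho$-balls around $p,q,r$ lie in $U$. Put $D(u):=F(p+u)-F(p)$. For $u,v\in H$ with $|u|,|v|\le\rho$, apply the hypothesis to $(p+u,q+v,r-u-v)$ and to $(p+u+v,q,r-u-v)$. This shows that $D(u+v)-D(u)$ does not depend on $u$, so $D(u+v)=D(u)+D(v)$.

Hence $D(ku)=kD(u)$ for positive integers $k\le\rho/|u|$, and boundedness gives $D(u)=O(|u|)$. So $D$ extends to a continuous solution of Cauchy's equation on the $\rho$-ball, and is linear there. Thus $F$ extends to a locally affine function on $U$. The preimage of $U$ in $\R^{n+1}$ is connected, so this function is affine. Being periodic, it depends only on the weight. Since three weights as in the hypothesis add up to $1$, it has the stated form.
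\end{proof}

\paragraph{Nodes.}
We now define some points of $G\times\R$, called \emph{nodes}, which are candidates to lie on the graph of $\pi_t$. Each node is an integer combination of \emph{basic points} plus an element of
$$\Lambda:=(T\times\{0\})+\Z B.$$
Each basic point has an \emph{index} $\xi\in\Xi\setminus\{\xi_*\}$ and a \emph{slot} $i\in\{1,2,3,4\}$, and its position lies in $g_i(\xi)+T$. The four basic points of a gadget (defined below) share one index. Every other basic point has an index of its own, with $z(\xi)=0$, and slot $1$. All these objects are labeled by finite tuples of reals, and we keep their indices distinct by encoding the label in the second component of $\xi$. Whenever we choose from a countable set, we take the first admissible element of a fixed enumeration.

\smallskip\noindent\emph{Anchors.} Let $c:=(g_1(\xi),\sqrt2)$ be a basic point, where $\xi$ is its index. The group $H_0:=\Lambda+\Z c$ is dense in $G\times\R$. The anchors are the points of $H_0\cap U$. Their weights lie in $(0,1)$, so they involve $c$ with nonzero coefficient and have irrational weight.

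\smallskip\noindent\emph{Seeds.} Fix $t\in K$. For $j\in J$ take a basic point $a_j$ of weight $\epsilon(\frac13+\frac{t_j}{100})$, and for $e\in E$ a basic point $d_e$ of weight $\epsilon/3$. Their positions do not depend on $t$ and have norm less than $\rho$, where $\rho>0$ is such that $\psi(x)<\epsilon/100$ for $\|x\|\le5\rho$. The seeds are these points, the points $u_{ij}:=B-a_i-a_j$ for $i,j\in J$, and the points
$$v_e:=a_i+a_j-d_e,\qquad d'_e:=a_k+a_l-v_e\qquad\mbox{for }e=(i,j,k,l)\in E.$$
Their levels are within $0.03$ of $1/3$, so they lie in $U$. We have $\wt d'_e=\epsilon/3$ and
\begin{equation}\label{eq:seeds}
a_i+a_j+u_{ij}=B,\qquad u_{ij}+d_e+v_e=B,\qquad u_{kl}+d'_e+v_e=B.
\end{equation}

\smallskip\noindent\emph{Gadgets.} Let $\zeta$ be a point with $1/2\le\ell(\zeta)\le0.7$. A gadget with \emph{target} $\zeta$ has an index $\xi$ with $z(\xi)=2b-\pos\zeta$. It consists of basic points $p_1,\dots,p_4\in U$, in slots $1,\dots,4$, with sum $2B-\zeta$, such that its two \emph{ports}
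$$B-p_1-p_2\quad\mbox{and}\quad B-p_3-p_4$$
have levels in $(\frac14-\eta,0.4)$. Note that the ports add up to $\zeta$.

Such points exist. Ignoring the condition on positions, take as ports $(0,\epsilon\ell(\zeta)/2)$ and $\zeta-(0,\epsilon\ell(\zeta)/2)$, both of level $\ell(\zeta)/2$, and apply~\eqref{eq:complete}. The conditions on $(p_1,p_2,p_3)$ are open, so we can choose $p_i\in(g_i(\xi)+T)\times\Q$ for $i\le3$. Then $\pos p_4\in g_4(\xi)+T$ automatically.

The \emph{satellites} of the gadget are the points of $U\cap(kp_i+H_0)$, where $1\le i\le4$ and $k$ is either $1$ or a nonzero even integer. We use two families of gadgets.
\begin{itemize}
\item Let $Z:=\{z\in G\setminus\{0,b\}:f(z)\ge1/2\}$. For every $z\in Z$ and every integer $j\ge1$ there is an \emph{ordinary} gadget $(z,j)$, of \emph{rank} $j$, with target $(z,\sigma(z))$.
\item For every seed $s$ of the form $a_j$, $d_e$ or $d'_e$ there is a \emph{clamp}, of rank $0$, with target $B-s^\circ$. Here $s^\circ:=(\pos s,\epsilon/3)$, except that $a_1^\circ:=a_1$. This target has level in $(0.6,0.7)$. We have $\wt s\ge\wt s^\circ$, with equality for $s=a_0,a_1,d_e,d_e'$.
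\end{itemize}

The nodes are the anchors, seeds, ports and satellites. Only the weights of the seeds depend on $t$. A \emph{light sum} is a point of level less than $1/2$ that is the sum of two ports, possibly equal. Its level exceeds $0.48$. The two different ports of one gadget never form a light sum. Nodes and light sums are called \emph{marked points}.

\paragraph{Relations among nodes.}
The \emph{expression} of a signed sum of nodes is the family of vectors $\kappa_\xi\in\Z^4$ that lists its coefficients on the basic points. We call the sum \emph{degenerate} if some $\kappa_\xi$ is nonzero and constant. This can only happen at the index of a gadget. There the two ports contribute
$$X:=(-1,-1,0,0)\quad\mbox{and}\quad Y:=(0,0,-1,-1),$$
a satellite contributes $k\e_i$ with $k\ne-1$ (where $\e_i$ is a unit vector), and nodes not belonging to the gadget contribute $0$. Lemma~\ref{lem:split} gives the following.
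\begin{itemize}
\item[$(*)$] A nondegenerate signed sum of nodes with position in $\Gamma$ has expression zero. It therefore lies in $\Lambda$ and has integer weight.
\end{itemize}
Each node involves at most five indices. So the definition of $N$ gives the following.
\begin{itemize}
\item[$(**)$] Every node has position in $N$. So does every sum of two nodes, unless they are the two different ports of one gadget.
\end{itemize}

\begin{claim}\label{cl:unique}
Marked points have positions in $N\setminus\Gamma$. Two marked points with the same position have the same expression and the same weight.
\end{claim}

\begin{cpf}
Every marked point has nonzero expression; for a seed, the coefficients add up to $1$ or $-2$. At the index of a gadget its vector is $mX$ or $mY$ with $m\ge0$, or $k\e_i$. Neither such a vector nor a difference of two of them is nonzero and constant. Now apply $(*)$ and $(**)$, recalling that the weights lie in $(0,1)$.
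\end{cpf}

We next select the gadgets that will actually be used. Let $z\in Z$. By Claim~\ref{cl:unique}, the marked points with position $z$ or $b-z$ involve at most four gadgets. Let $j(z)$ be the least positive integer that exceeds their ranks. All clamps are \emph{active}. A marked point is active if all gadgets it involves are active; in particular, anchors and seeds are active. Finally,
\begin{quote}
the gadget $(z,j)$ is active if $j=j(z)$ and no active marked point has position $z$ or $b-z$.
\end{quote}
When $j=j(z)$, the second condition refers only to gadgets of rank less than $j$. So this is a definition by induction on the rank. It does not depend on $t$.

\begin{claim}\label{cl:valid}
Consider at most three active nodes, or four active ports, with repetitions allowed. If their positions add up to $b$, then their weights add up to at least $1$.
\end{claim}

\begin{cpf}
If their sum is nondegenerate, its weight is a positive integer by $(*)$. So assume that it is degenerate at some gadget.

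Both ports of this gadget must occur. For four ports this is clear. Among at most three nodes, one port must occur, because three satellites cover at most three coordinates. Suppose that $X$ occurs and $Y$ does not. Then coordinates $3$ and $4$ come from two satellites. So coordinate $1$ equals $-1$ and coordinate $3$ does not, a contradiction. The case of $Y$ is the same.

Let $\zeta$ be the target of the gadget and $r$ the sum of the remaining nodes. There is at least one remaining node, as $\pos\zeta\ne b$. Suppose the gadget is ordinary. Since it is active, $r$ is not an active marked point. Hence $r$ is a sum of two ports with $\ell(r)\ge1/2$, and $\ell(\zeta)+\ell(r)\ge1$.

Suppose the gadget is the clamp of $s$. If $r$ is a single node, then $r=s$ by Claim~\ref{cl:unique}, and the total weight is $1-\wt s^\circ+\wt s\ge1$. Otherwise $\ell(\zeta)+\ell(r)>0.6+0.48>1$.
\end{cpf}

Marked points have level less than $1/2$. So by Claim~\ref{cl:valid}, the positions of two active marked points never add up to $b$. Together with Claim~\ref{cl:unique}, this shows that the following is well defined. Let $\pi_t(0):=0$, $\pi_t(b):=1$, and for $x\ne0,b$,
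$$\pi_t(x):=\begin{cases}
w&\mbox{if $(x,w)$ is an active marked point,}\\
1-w&\mbox{if $(b-x,w)$ is an active marked point,}\\
\sigma(x)&\mbox{otherwise.}
\end{cases}$$
Then $\pi_t=\sigma$ outside $N$. The level $\phi(x):=\ell(x,\pi_t(x))$ lies in $[0,1]$, so $\pi_t\ge0$ and $|\pi_t-\psi|\le\epsilon$.

\begin{prop}\label{prop:minimal}
For every $t\in K$, the function $\pi_t$ is minimal.
\end{prop}

\begin{proof}
The function is symmetric by construction. Take a triple $(x_1,x_2,x_3)$. If some $x_i$ is $0$ or $b$, the inequality of Theorem~\ref{th:known}(a) is immediate, so assume otherwise. If $x_i$ is the position of an active node, then $\phi(x_i)>\frac14-\eta$. If it is not, then $\phi(x_i)\ge\frac38+\eta$. So when at most one $x_i$ is such a position, the levels add up to more than $1$. When all three are, Claim~\ref{cl:valid} applies.

It remains to treat the case where $x_1,x_2$ are the positions of active nodes $p,q$ and $x_3$ is not the position of an active node.
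\begin{enumerate}
\item Suppose $p,q$ are the two different ports of one gadget. It is not a clamp, since otherwise $x_3$ would be the position of a seed. So it is an active ordinary gadget, and $\pi_t(x_1+x_2)=\sigma(x_1+x_2)=\wt(p+q)$. The triple is tight.
\item Suppose $p+q$ is a light sum. Again $\pi_t(x_1+x_2)=\wt(p+q)$, and the triple is tight.
\item Otherwise $\ell(p+q)\ge1/2$, and $x_3\in N$ by $(**)$. As $f=1/2$ on $N$, we have $\phi(x_3)\ge1/2$, which suffices, unless $x_3$ is the position of an active light sum. In that case, if $p$ and $q$ are both ports, apply Claim~\ref{cl:valid} to the four ports. If they are not, then $\ell(p)+\ell(q)+\phi(x_3)>0.3+0.24+0.48>1$.\qedhere
\end{enumerate}
\end{proof}

Let $\F$ be the set of minimal functions for which every triple that is tight for all $\pi_t$, $t\in K$, is tight. This is a closed face of $\M$.

\begin{prop}\label{prop:face}
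The map $t\mapsto\pi_t$ is an affine homeomorphism from $K$ onto $\F$.
\end{prop}

\begin{proof}
The map is affine and continuous, and $t_j$ is recovered continuously from $\pi_t(\pos a_j)$. We must show that every $\pi\in\F$ is some $\pi_t$.

For an active node $p$ that is not a seed, put $F(p):=\pi(\pos p)-\wt p$. This function is bounded. It adds up to zero on any three such nodes with sum $B$, and so does $F_0(p):=3\wt p-1$. By Lemma~\ref{lem:rigid}, there is a $\lambda$ with $F=\lambda F_0$ on the anchors.

Let $p_i$ be a basic point of an active gadget and let $H:=H_0+2\Z p_i$. All points of $H\cap U$ are active nodes. By Lemma~\ref{lem:rigid}, $F$ is a multiple of $F_0$ on $H\cap U$. The multiple is $\lambda$, since $F_0\ne0$ on the anchors. Choose $q\in p_i+H_0$ close to $p_i^*$. By~\eqref{eq:complete}, $q$ is a satellite, and both $B-2q$ and $B-p_i-q$ lie in $H\cap U$. The relations
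$$q+q+(B-2q)=B,\qquad p_i+q+(B-p_i-q)=B$$
give $F=\lambda F_0$ first at $q$ and then at $p_i$. It follows that $F=\lambda F_0$ on all active ports.

The same holds for every remaining satellite $p\in U\cap(p_i+H_0)$: repeat the argument with $p$ in place of $p_i$, which changes neither $H$ nor the coset $p_i+H_0$.

Now take $z\in G$ with $2z=b$. Then $z\in Z\cap\Gamma$, so the gadget $(z,1)$ is active by Claim~\ref{cl:unique}. Its ports $q,q'$ have total weight $1/2$, and $(\pos q,\pos q',z)$ is tight for all $\pi_t$. By symmetry $\pi(z)=1/2$. Hence $0=F(q)+F(q')=-\lambda/2$.

Thus $\pi$ agrees with all $\pi_t$ at the active nodes other than seeds. By the tight triples in cases 1 and 2 above, it also agrees with them at the active light sums, and at every $z$ for which $(z,j(z))$ is active. If $x\ne0,b$ and neither $x$ nor $b-x$ is the position of an active marked point, then one of $x,b-x$ lies in $Z$ and has an active gadget. So, by symmetry, only the seeds remain.

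Define $t\in\R^J$ by $\pi(\pos a_j)=\epsilon(\frac13+\frac{t_j}{100})$. The positions of a clamped seed $s$ and of the ports of its clamp form a triple. This gives $\pi(\pos s)\ge\wt s^\circ$. For $s=a_0,a_1,d_e,d'_e$ the triple is tight for all members of $\F$, so equality holds. Therefore $t\ge0$, $t_0=0$, $t_1=1$, and $\pi(\pos d_e)=\pi(\pos d_e')=\epsilon/3$. The tight triples given by~\eqref{eq:seeds} now yield $t_i+t_j=t_k+t_l$ for all $(i,j,k,l)\in E$, and they determine $\pi$ at the positions of $u_{ij}$ and $v_e$. So $t\in K$ and $\pi=\pi_t$.
\end{proof}

\begin{prop}\label{prop:borel}
If $f$, $J$, $E$ and $t:J\to\R$ are Borel, then $\pi_t$ is Borel.
\end{prop}

\begin{proof}
The marked points are described by a Borel set of parameters. Their positions and weights are Borel functions of the parameters, because every choice was the first in an enumeration to satisfy a Borel condition. By Claim~\ref{cl:unique}, each position comes from only countably many parameters. So by the Lusin--Novikov theorem, every Borel set of parameters yields a Borel set of positions. It follows that $j(\cdot)$ is Borel, then by induction that the set of active gadgets of each rank is Borel, and finally that $\pi_t$ is Borel.
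\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:face}]
Take $J=\{0,1\}$ and $E=\emptyset$. Then $\F$ consists of one function, which is a facet by Theorem~\ref{th:known}(b). With Lemma~\ref{lem:N} and Proposition~\ref{prop:borel}, this proves Theorem~\ref{th:main}. Theorem~\ref{th:face} follows from Lemma~\ref{lem:system} and Proposition~\ref{prop:face}.
\end{proof}

\section{Sharpness, prescribed pieces and the axiom of choice}

\begin{prop}\label{prop:sharp}
Let $n=1$ and $\gamma>1/8$. There is a symmetric step function $f$ with $|f-\frac12|\le\gamma$ that is not almost everywhere equal to any extreme function.
\end{prop}

\begin{proof}
Let $C:=\frac b2+\big((0,0.24)\cup(0.26,0.5)\big)$. Then $C\cap(b-C)=\emptyset$ and $C+C=G\setminus\{b\}$. Let $f$ equal $\frac12-\gamma$ on $C$, $\frac12+\gamma$ on $b-C$, and $\frac12$ elsewhere. Suppose that $\pi$ is minimal and $\pi=f$ almost everywhere. For $x\ne0$, the set of $y\in C$ with $b-x-y\in C$ is open and nonempty, so $\pi(x)\ge2\gamma$.

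Pick $z$ with $\pi(z)=1/2$ and $2z\ne b$. On a triple that contains $z$ or $b-z$ and does not contain $0$, the values of $\pi$ add up to at least $\frac12+4\gamma>1$. So $\pi$ stays minimal when we add a small number of either sign to $\pi(z)$ and subtract it from $\pi(b-z)$. Hence $\pi$ is not extreme.
\end{proof}

For Theorem~\ref{th:piece} we start from a facet containing many copies of $h$, each damaged on a different null set. We then tie the undamaged parts to one complete copy.

\begin{proof}[Proof of Theorem~\ref{th:piece}]
We may assume $0.4\le h\le0.6$. Regard $b$ and $\tau$ as points of $[0,1)^n$ and $N$ as a periodic set. Choose $x_0\in\R^n$ and $\rho>0$ such that the cubes $Q_j:=x_0+j\tau+\rho[0,1]^n$ and $b-Q_j$, for $0\le j\le4^{10}$, embed disjointly in $G$. Theorem~\ref{th:main} with $\epsilon=1$ gives a facet $\varphi$ such that
\begin{equation}\label{eq:copies}
\varphi(x_0+j\tau+\rho x)=h(x)\quad\mbox{whenever }x_0+j\tau+\rho x\notin N.
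\end{equation}
Take an integer $R\ge3$ such that $O:=[-R,R]^n$ contains all the cubes $Q_j$ and $Q_0+\e_i$. Let $O^+:=[-R-1,R+1]^n$ and $W:=(O\setminus N)\cap\bigcup_j(Q_j+\Z^n)$.

Choose $c_0\in G$ with $3c_0=b$ and $2c_0\ne0$. Choose $c_1,c_3\in G$ such that no nontrivial integer combination of them lies in $\Gamma$. Put $c_2:=b-c_0-c_1$, $c_4:=b-c_2-c_3$ and $c_5:=b-2c_3$. Let $M=2^k$ be large, and let
$$\Delta:=\{0\}\cup\{2^{-m}\e_i:0\le m\le k,\ 1\le i\le n\},\qquad
\Delta':=\Delta\cup\{j\tau/M:0\le j\le4^{10}\}.$$
Define $\omega:G\to\R_+$ to be $\frac13+\frac v{10}$ at the following points, and $1$ elsewhere.
$$\begin{array}{c|ll|c}
\mbox{type}&\multicolumn{2}{c|}{\mbox{points}}&v\\\hline
0&c_0+(u-b/3)/M,&u\in O^+&\varphi(u)-1/3\\
1&c_1+(b/3-x_0)/M&&0\\
2&c_2-(u-x_0)/M,&u\in W&1/3-\varphi(u)\\
3&c_3+d,&d\in\Delta'&0\\
4&c_4+\rho x/M,&x\in[0,1]^n&h(x)-1/3\\
5&c_5-d,&d\in\Delta&0
\end{array}$$

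\begin{claim}
For large $M$, the function $\omega$ is well defined and valid.
\end{claim}

\begin{cpf}
Modulo $\Gamma$, the points $c_0,\dots,c_5$ are combinations of $c_1,c_3$ with coefficient vectors
$$(0,0),\ (1,0),\ (-1,0),\ (0,1),\ (1,-1),\ (0,-2).$$
The points of type $i$ lie within $O(1/M)$ of $c_i+S$, where $S:=\{0\}\cup\{\pm2^{-m}\e_j:m\ge0,\ 1\le j\le n\}$ is a compact subset of $\Gamma$. So for large $M$ the types are disjoint, and at most three listed points can add up to $b$ only if their coefficient vectors add up to zero. The possible patterns of types are $0$, $00$, $12$, $000$, $012$, $234$ and $335$.

The first three patterns give sums close to $c_0$ or $2c_0$, and these points differ from $b$. In pattern $000$ the parameters $u$ add up to $b$, so the values of $\omega$ add up to at least $1$, with equality when the parameters are tight for $\varphi$. In pattern $012$ the two parameters $u$ coincide. In pattern $234$ we have $u\equiv x_0+Md+\rho x$ modulo $\Z^n$, so $\varphi(u)=h(x)$ by~\eqref{eq:copies}. Hence all triples with pattern $012$, $234$ or $335$ are tight for $\omega$. Every other element of $I_b$ uses an unlisted point or has at least four terms, and $\omega\ge1/4$.
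\end{cpf}

Let $\F'$ be the closed face of $\M$ on which all tight triples of $\omega$ are tight. A minimal function $\pi^0\le\omega$ belongs to $\F'$ and equals $\omega$ at the points of these triples.

Let $\pi\in\F'$ and $P(u):=\pi(c_0+(u-b/3)/M)$. For $u,u-\e_i\in O$, the parameters $(0,u,b-u)$ and $(\e_i,u-\e_i,b-u)$ are both tight for $\varphi$. So $P(u)-P(u-\e_i)=P(\e_i)-P(0)=:\gamma_i$. Therefore $\tilde P(u):=P(u)-P(0)-\gamma\cdot u$, $u\in O$, defines a function on $G$.

For $u,u'\in[0,1)^n$, compare the parameters $(u,u',b-u-u')$ and $(0,u+u',b-u-u')$. This shows that $\tilde P$ is subadditive, and additive wherever $\varphi$ is. Being bounded, it is nonnegative. Also $\tilde P(u)+\tilde P(b-u)=\tilde P(b)=:\beta$. Hence $\tilde P=\beta\varphi$: this is clear if $\beta=0$, and otherwise follows from Theorem~\ref{th:known} applied to $\tilde P/\beta$.

Whenever $d\in\Delta'$, $x\in[0,1]^n$ and $u:=x_0+Md+\rho x\in W$, the tight triples $012$ and $234$ now give
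\begin{equation}\label{eq:transfer}
\pi(c_3+d)+\pi(c_4+\rho x/M)=\alpha'+\gamma\cdot u+\beta h(x),
\end{equation}
with a constant $\alpha'$. The triples $335$ give $2\pi(c_3+d)=\pi(c_3)+\pi(c_3+2d)$ for $d=2^{-m}\e_i$, $1\le m\le k$. Since $\e_i=0$ in $G$, induction yields $\pi(c_3+\e_i/M)=\pi(c_3)$. Comparing~\eqref{eq:transfer} for $d=0$ and $d=\e_i/M$, we get $\gamma=0$.

Taking $d=j\tau/M$, we find constants $\alpha_j$ such that $\pi(c_4+\rho x/M)=\alpha_j+\beta h(x)$ whenever $x_0+j\tau+\rho x\notin N$. As $N$ is null, some $x$ satisfies this condition for all $j$, so the $\alpha_j$ have a common value $\alpha$. By Lemma~\ref{lem:N}, every $x$ satisfies it for some $j$. Thus
$$\pi(c_4+\rho x/M)=\alpha+\beta h(x)\quad\mbox{for all }x\in[0,1]^n.$$
Finally, $\beta=P(b)-P(0)$ is a continuous affine function of $\pi\in\F'$, and it equals $1/10$ at $\pi^0$. By the Krein--Milman theorem, $\beta>0$ at some extreme point of $\F'$. This point is an extreme function.
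\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:choice}]
Take $n=1$, $b=1/2$, $\epsilon=1$ and $f=1/2$. Consider the system with variables $t_0$, $t_1$, and $t_A,t'_A$ for $A\subseteq\N$, and with equations
\begin{align*}
t_A+t'_A&=t_0+t_1&&\mbox{for all }A,\\
t_A+t_A&=t_0+t_1&&\mbox{for finite }A,\\
t_A+t_{A'}&=t_{A\cup A'}+t_\emptyset&&\mbox{for disjoint }A,A'.
\end{align*}
Coding the variables by reals in the standard way makes $J$ and $E$ Borel. Through $m(A):=t_A-\frac12$, the solutions correspond to the finitely additive functions $m$ on the subsets of $\N$ that vanish on finite sets and satisfy $|m|\le\frac12$. Let $\pi$ be the function $\pi_t$ for $m=0$.

Lemmas~\ref{lem:split}, \ref{lem:N} and~\ref{lem:rigid} and Propositions~\ref{prop:minimal}--\ref{prop:borel} use no choice beyond DC. Neither do Theorem~\ref{th:known}(a) and the identification of extreme functions with extreme points of $\M$. So ZF+DC proves that $\pi$ is Borel and minimal. Since the solution set is invariant under $m\mapsto-m$, it also proves that $\pi$ is extreme if and only if $m=0$ is the only solution.

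With the axiom of choice, a nonprincipal ultrafilter gives a nonzero solution, so $\pi$ is not extreme.

On the other hand, Shelah~\cite{Shelah} proved that if ZF is consistent, then so is ZF+DC together with the statement that every set of reals has the Baire property. It is well known that every solution $m$ then vanishes (compare~\cite{Pincus}), and we recall why. Let $A$ be infinite. On the subsets of $A$, the function $m$ is invariant under finite changes. By the topological zero--one law~\cite[Theorem 8.47]{Kechris}, it equals a constant $a$ on a comeager set. A generic partition of $A$ into two parts gives $m(A)=2a$, and a generic partition into three parts gives $m(A)=3a$. Hence $m=0$, and in this theory $\pi$ is extreme.
\end{proof}

\end{document}
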